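# Monotone Local Feedback of Active and Reactive Power: Uniqueness, Exact Spectra, and Gain Limits

Claude

*Autonomous unpublished manuscript*

**Abstract.** Local Volt/VAR control with monotone curves converges for arbitrary slopes if its step size is small. We ask whether this remains true when active power also responds to the local voltage, as it does in a recent real-time optimal power flow (OPF) algorithm. On every linearized radial feeder the equilibrium is still unique, with no bound on the slopes. Stability depends on the spread $\kappa$, the largest reactance-to-resistance ratio divided by the smallest. For $\kappa=1$, the loop eigenvalues are real. For every $\kappa>1$, they fill the complex plane slit along the negative axis. On unbranched feeders with $1<\kappa\le16$, they fill exactly the open sector of half-angle $\frac\pi2+\arctan(\frac2\pi\operatorname{arccosh}\sqrt\kappa)$. Thus any spread above one permits instability for every step size. On unbranched feeders, the critical loop gain is $\exp(\Theta(1/\ln\kappa))$ as $\kappa\downarrow1$. On all radial feeders, we prove global convergence and an OPF tracking bound for gains of order $1/\ln^2\kappa$.

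## I. Introduction

Distributed energy resources often regulate a feeder without communicating. Each device measures its own voltage and injects less power when that voltage rises. Steeper responses regulate more tightly, so it matters which restrictions on their slopes are necessary.

For reactive power alone, none is necessary. Monotone curves give a unique equilibrium, and an incremental update with a small step size reaches it [2], [3].

Results on joint active and reactive control do restrict the slopes. Reference [4] imposed a gain condition on droop controllers, and reference [5] derived a slope bound from a Lyapunov function. Reference [6] is the closest stability result. It allows arbitrary active-power slopes if the reactive-power slopes are below $1/(\operatorname{cond}(R^{1/2})\min_{\rho>0}\|X-\rho R\|)$, where $R,X$ are the voltage sensitivity matrices. In a different setting, reference [7] obtained decentralized phase conditions for grid-forming inverters, assuming a constant R/X ratio.

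Our question comes from the OPF algorithm of Liang, Huang and Zhao [1], which learns separate monotone voltage slopes for the two powers. Its uniqueness theorem assumes a small-gain condition, called C3. Its tracking proof also treats the joint feedback as a monotone operator. If that step were valid, convergence would not need C3. The step fails in general (Section II), which leaves open what monotone joint feedback does guarantee.

*Contributions:* We answer this question in terms of the spread $\kappa$.

- The equilibrium is unique on every radial feeder. The slope bounds of [1] and [6] are unnecessary for uniqueness (Theorem 1).
- We determine the possible loop eigenvalues on trees for every $\kappa$, and on unbranched feeders for $\kappa\le16$ (Theorem 2). The Volt/VAR convergence theorem fails for every $\kappa>1$ (Corollary 1).
- On unbranched feeders, we find the order of the number of devices, and of the logarithm of the gain, needed for instability (Theorem 3).
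- We give a global convergence condition whose gain limit is inverse quadratic in the heterogeneity (Theorem 4). The limit in [6] is inverse linear, and the limit in [1] stays bounded.

*Outline:* Section II sets up the model. Section III treats equilibria and spectra, and Section IV treats gain limits. Section V gives numerical values and an example. Section VI concludes. The longer proofs are in the appendices.

## II. Model and Problem Formulation

A feeder is a tree with root $0$ and further nodes $1,\dots,N$. Line $i$ joins node $i$ to its parent $i^-$. The set $\mathcal D_i$ consists of $i$ and its descendants. The feeder is *unbranched* if $i^-=i-1$ for all $i$.

Let $z_i=(r_i,x_i)^\top$ hold twice the resistance and reactance of line $i$, both positive. With controlled injections $\boldsymbol s=(\boldsymbol p,\boldsymbol q)$, the linearized branch flow model gives the squared voltages
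$$
\boldsymbol v=R\boldsymbol p+X\boldsymbol q+\boldsymbol v_{env}=\mathcal A\boldsymbol s+\boldsymbol v_{env},\tag{1}
$$
where $R=\sum_i r_i\mathbf 1_{\mathcal D_i}\mathbf 1_{\mathcal D_i}^\top$ and $X=\sum_i x_i\mathbf 1_{\mathcal D_i}\mathbf 1_{\mathcal D_i}^\top$. The *spread* of the feeder is $\max_i(x_i/r_i)/\min_i(x_i/r_i)$.

Let $\boldsymbol d^t$ be the uncontrolled injections and $\hat{\boldsymbol v}^t=\mathcal A\boldsymbol s^{t-1}+\boldsymbol v^t_{env}$ the measured voltages. The algorithm of [1] is
$$
\boldsymbol s^t=\big[\boldsymbol s^{t-1}-\alpha\big(\nabla f^t(\boldsymbol s^{t-1})+\boldsymbol u(\hat{\boldsymbol v}^t,\boldsymbol d^t)\big)\big]_{\mathcal Y^t},\tag{2}
$$
where $\alpha>0$ and the brackets denote projection.

**Assumption 1.** The set $\mathcal Y^t$ is a compact box. The cost $f^t$ is a sum of $m$-strongly convex, $\xi$-smooth functions of the individual variables $p_i$ and $q_i$. The components $u_{p,i}(v_i,d_i)$ and $u_{q,i}(v_i,d_i)$ are continuous and non-decreasing in $v_i$.

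The cost in the experiments of [1] has this separable form. We also consider the incremental rule of [6],
$$
\boldsymbol s^t=(1-\alpha)\boldsymbol s^{t-1}-\alpha\,\boldsymbol u(\hat{\boldsymbol v}^t,\boldsymbol d^t),\tag{3}
$$
in which $\boldsymbol u$ is bounded and encodes the capacity limits. For (3) we put $m=1$.

Let $k_i=(k_{p,i},k_{q,i})^\top\ge0$ be the voltage slopes at node $i$, collected in diagonal matrices $K_p,K_q$. Define $K=[K_p,K_q]^\top$ and the *loop matrix*
$$
M=\mathcal AK=RK_p+XK_q .
$$
For $f^t=\frac m2\|\boldsymbol s\|^2$, the Jacobian of (2) at an interior equilibrium is $I-\alpha(mI+K\mathcal A)$, as is that of (3). The matrices $K\mathcal A$ and $M$ have the same nonzero eigenvalues $\lambda$. The equilibrium is therefore locally exponentially stable for small $\alpha$ if all $\operatorname{Re}\lambda>-m$. It is unstable for every $\alpha>0$ if some $\operatorname{Re}\lambda<-m$.

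We call $\varrho(M)/m$ the *loop gain*, where $\varrho$ is the spectral radius. Condition C3 of [1] implies $\|K\|_2\|\mathcal A\|_2<m$, so it forces a loop gain below one.

The monotonicity step in Appendix B of [1] asserts that $\boldsymbol s^\top K\mathcal A\boldsymbol s\ge0$. For one node this form is $(k_pp+k_qq)(rp+xq)$, which is indefinite unless $k$ is parallel to $z$. Under C3, a tracking bound still follows by using the contraction factor from Appendix A of [1].

## III. Equilibria and Spectra

### A. Uniqueness of the Equilibrium

We use the usual leaf-to-root reduction of a ladder network, with vector-valued admittances. Given complex gains $g_i=(g_{p,i},g_{q,i})^\top\in\mathbb C^2$, define
$$
y^{(i)}=g_i+\sum_{j:\,j^-=i}\frac{y^{(j)}}{1+z_j^\top y^{(j)}} .\tag{4}
$$
We call the numbers $1+z_i^\top y^{(i)}$ *pivots*.

**Lemma 1.** If no pivot vanishes, then $I+R\operatorname{diag}(g_p)+X\operatorname{diag}(g_q)$ is nonsingular. If pivot $i$ vanishes and those of its descendants do not, then the corresponding matrix of the subfeeder formed by line $i$ and $\mathcal D_i$ is singular.

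*Proof.* Put $v_0=0$ and $F_i=\sum_{j\in\mathcal D_i}g_jv_j$. The kernel equations are $v_{i^-}=v_i+z_i^\top F_i$. Induction from the leaves turns them into $F_i=y^{(i)}v_i$ and $v_{i^-}=(1+z_i^\top y^{(i)})v_i$. Nonzero pivots force $\boldsymbol v=0$. In the second case, set $v_i=1$ and solve toward the leaves. ∎

**Theorem 1.** Under Assumption 1 and with time-invariant data, each of (2) and (3) has exactly one equilibrium on every feeder.

*Proof.* At an equilibrium of (2), $p_i$ minimizes its own cost plus $u_{p,i}(v_i,d_i)p_i$ over an interval, with $v_i$ held fixed. Hence $p_i$, and likewise $q_i$, is a bounded, continuous, non-increasing function of $v_i$. This is also true for (3). Brouwer's theorem gives existence.

The voltage difference $\boldsymbol e$ of two equilibria satisfies $(I+RD_p+XD_q)\boldsymbol e=0$, where $D_p,D_q\ge0$ are diagonal matrices of secant slopes. For nonnegative gains, (4) gives $y^{(i)}\ge0$, so every pivot is at least one. By Lemma 1, $\boldsymbol e=0$, and the injections agree too. ∎

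### B. The Possible Eigenvalues

Let $\Lambda_{\rm tree}(\kappa)$ be the set of nonzero eigenvalues of $M$, over all feeders of spread at most $\kappa$ and all nonnegative slopes. Define $\Lambda_{\rm path}(\kappa)$ likewise over unbranched feeders. For $\kappa=1$, $M$ is $R$ times a nonnegative diagonal matrix, and both sets equal $(0,\infty)$.

**Theorem 2.** Let $\kappa>1$.

(a) $\Lambda_{\rm tree}(\kappa)=\mathbb C\setminus(-\infty,0]$.

(b) $\Lambda_{\rm path}(\kappa)$ contains the sector $\{\lambda\ne0:|\arg\lambda|<\Theta_\kappa\}$, where
$$
\Theta_\kappa=\frac\pi2+\arctan\Big(\frac2\pi\operatorname{arccosh}\sqrt\kappa\Big).\tag{5}
$$
For $\kappa\le16$, it equals this sector.

(c) Every $\lambda\in\Lambda_{\rm path}(\kappa)$ satisfies $|\arg\lambda|<\pi-\arcsin\kappa^{-1/2}$. There is an absolute constant $C$ such that the argument $\pi-C\kappa^{-1/2}$ is attained for all large $\kappa$.

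*Proof.* See Appendix A. ∎

By (c), equality in (b) fails for large $\kappa$, so some restriction on $\kappa$ is necessary. We do not claim that $16$ is the best one.

The proof of (c) also allows different phases. On an unbranched feeder, the matrix of Lemma 1 is nonsingular whenever all gains have phases in $[0,\arcsin\kappa^{-1/2}]$. This is a decentralized phase condition for nonuniform R/X. By (a), no interval $[0,\theta]$ with $\theta>0$ has this property on all trees of spread at most $\kappa$.

**Corollary 1.** For every $\kappa>1$, there are an unbranched feeder of spread at most $\kappa$ and policies with positive slopes for which the unique equilibrium of (2), or of (3), is unstable for every $\alpha>0$. The same operating point is an unstable equilibrium under the nonlinear branch flow model.

*Proof.* By Theorem 2(b), choose slopes giving $\operatorname{Re}\lambda<-m$, and perturb them to be positive. Take $f^t=\frac m2\|\boldsymbol s\|^2$ and $\boldsymbol d=0$. Choose policies that are affine near the flat voltage profile and vanish there, so that $\boldsymbol s=0$ is an interior equilibrium. Squared currents are quadratic in the line flows. Hence at zero flow the nonlinear voltage map also has derivative $\mathcal A$. ∎

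## IV. Gain Limits and Tracking Performance

### A. The Critical Gain on Unbranched Feeders

We next measure how large an unstable example must be. Put $\delta=\tanh(\frac14\ln\kappa)$.

**Theorem 3.** There are absolute constants $c_1,c_2,\delta_0>0$ such that the following hold for unbranched feeders of spread at most $\kappa$, where $\kappa>1$.

(a) If fewer than $1/\delta$ nodes have $k_i\ne0$, every nonzero eigenvalue of $M$ has positive real part.

(b) If $\delta\le\delta_0$, every eigenvalue with $\operatorname{Re}\lambda\le0$ satisfies $|\lambda|\le e^{-c_1/\delta}\varrho(M)$, for any number of nodes.

(c) If $\delta\le\delta_0$, some feeder with at most $c_2/\delta$ nodes has slopes giving $\operatorname{Re}\lambda<-e^{-c_2/\delta}\varrho(M)$.

*Proof.* See Appendix B. ∎

As $\kappa\downarrow1$, an eigenvalue with $\operatorname{Re}\lambda<-m$ thus first becomes possible with $\Theta(1/\ln\kappa)$ devices and at loop gain $\exp(\Theta(1/\ln\kappa))$. One example attains both orders.

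### B. Global Convergence on All Feeders

Theorem 3 is local. The next result allows branching, saturation and time-varying data. For $K_p,K_q\succ0$, put $\Gamma_p=\varrho(RK_p)$ and $\Gamma_q=\varrho(XK_q)$. Our condition is
$$
\Gamma_p\Gamma_q\sinh^2\!\big(\tfrac14\ln\kappa\big)<m\,(m+\Gamma_p+\Gamma_q).\tag{6}
$$
Equivalently, $\sigma:=m-\eta>0$, where $\eta\ge0$ solves
$$
(\Gamma_p+\eta)(\Gamma_q+\eta)=\Gamma_p\Gamma_q\cosh^2\!\big(\tfrac14\ln\kappa\big).\tag{7}
$$
Let $\bar\rho$ be the geometric mean of the largest and smallest ratios $x_i/r_i$. Define
$$
\|\boldsymbol s\|_*^2=\boldsymbol p^\top K_p^{-1}\boldsymbol p+\bar\rho\,\boldsymbol q^\top K_q^{-1}\boldsymbol q,\qquad L=\xi+\|K\mathcal A\|_* .
$$

**Theorem 4.** Let Assumption 1 and (6) hold on a feeder of spread at most $\kappa$.

(a) Let $\boldsymbol u=K\boldsymbol v+\boldsymbol u_0(\boldsymbol d)$, as in the architecture of [1], and let $0<\alpha<2\sigma/L^2$. Each step of (2) is a contraction in $\|\cdot\|_*$ with factor $\vartheta=(1-2\alpha\sigma+\alpha^2L^2)^{1/2}$.

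Suppose also that the OPF solutions satisfy $\|\boldsymbol s^{*,t}-\boldsymbol s^{*,t-1}\|_*\le\gamma$, and that each $\boldsymbol s^{*,t}$ is the time-$t$ equilibrium of a policy $\boldsymbol u+\boldsymbol e^t$, for a vector with $\|\boldsymbol e^t\|_*\le\epsilon$. Then
$$
\limsup_{t\to\infty}\|\boldsymbol s^t-\boldsymbol s^{*,t}\|_*\le\frac{\vartheta\gamma+\alpha\epsilon}{1-\vartheta}.
$$

(b) Let the possibly nonlinear curves $u_{p,i},u_{q,i}$ have Lipschitz constants at most $k_{p,i},k_{q,i}$ in $v_i$. For all sufficiently small $\alpha$, any two trajectories of (3) with the same time-varying data approach each other exponentially.

*Proof.* See Appendix C. ∎

Condition (6) leaves $\Gamma_p$ unrestricted when $\Gamma_q\sinh^2(\frac14\ln\kappa)\le m$. For comparison, perturb a feeder with uniform R/X by $\varepsilon$ in a fixed nonuniform direction. The reactive slopes allowed by [6] grow like $1/\varepsilon$, whereas those allowed by (6) grow like $1/\varepsilon^2$. The two conditions measure heterogeneity differently, so we do not claim an improvement on every individual feeder.

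## V. Numerical Results

The table evaluates (5), and the limit that (6) places on $\Gamma/m$ when $\Gamma_p=\Gamma_q=\Gamma$. Condition C3 requires $\Gamma/m<1$.

| Spread $\kappa$ | 1.5 | 2 | 4 | 9 | 16 |
|---|---|---|---|---|---|
| Exact half-angle $\Theta_\kappa$ | 112.7° | 119.3° | 130.0° | 138.3° | 142.7° |
| Limit on $\Gamma/m$ | 194 | 66.4 | 16.5 | 6.46 | 4 |

An unstable example can be checked by hand. Take four lines in series with $r_i=10^{4-i}$, $x_1=16r_1$, and $x_i=r_i$ for $i\ge2$. Let $K_p=\operatorname{diag}(10^{-3},10^{-2},10^{-1},0)$ and $K_q=\operatorname{diag}(0,0,0,1)$. Then
$$
M=\begin{pmatrix}1&10&100&16000\\1&11&110&16100\\1&11&111&16110\\1&11&111&16111\end{pmatrix},
$$
$$
\det(sI+M)=s^4+16234s^3+366s^2+34s+1 .
$$
The Hurwitz determinant $16234(366\cdot34-16234)-34^2$ is negative. Two eigenvalues of $M$ lie near $-0.0025\pm0.047\,\mathrm i$. Multiplying the slopes by $500m$ gives instability for every step size. The loop gain is then about $8\times10^6$, far above practical settings.

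## VI. Conclusion

Adding monotone active-power feedback to Volt/VAR control preserves uniqueness of the equilibrium. Stability at all gains can be lost under arbitrarily small variation of the R/X ratios. Unbranched feeders retain a spectral sector and an exponentially large gain margin, while general trees retain no sector. Two questions remain open: the exact sector for unbranched feeders with $\kappa>16$, and the critical gain on trees, for which (6) is only a sufficient condition.

## Appendix A: Proof of Theorem 2

Step 4 follows the idea of complexifying a positive cone, as in Rugh [8]. The extremal spirals resemble worst-case trajectories of planar switched systems [9]. No result of those papers is needed.

### Step 1: Normal form

Rescaling $X$ and $K_q$ inversely, assume $1\le x_i/r_i\le\kappa$. Put $\mu=\kappa^{-1/2}$ and use the coordinates $y_1=y_p+y_q$ and $y_2=\mu(y_p+\kappa y_q)$. Nonnegative slopes become the real cone $\mathcal C$ spanned by $(1,\mu)$ and $(\mu,1)$. The admissible functionals $z^\top y$ become exactly $b^\top y=b_1y_1+b_2y_2$ with $b\ge0$, $b\ne0$. Both families are invariant under the swap $J(y_1,y_2)=(y_2,y_1)$.

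Both sets $\Lambda$ are invariant under conjugation and positive scaling, and both contain $(0,\infty)$. They miss $(-\infty,0)$ because nonnegative gains have positive pivots.

Fix $\theta\in(0,\pi)$ and take $g_i=e^{\mathrm i\theta}k_i$. Starting from $0$, recursion (4) generates *states* by two moves:
$$
\text{node move: } y\mapsto y+g,\quad g\in e^{\mathrm i\theta}\mathcal C;\qquad
\text{line move: } y\mapsto \frac{y}{1+b^\top y}.
$$
On trees, two states can also be added, by identifying their top nodes. By Lemma 1, $e^{\mathrm i(\pi-\theta)}\in\Lambda$ if and only if some finite sequence of these operations meets a zero pivot. A line move yields a positive multiple of
$$
y+b_1\bar y_1y+b_2\bar y_2y.\tag{8}
$$
Write $c=\cot\theta$, $\omega=c+\mathrm i$ and $\theta_\kappa=\pi-\Theta_\kappa$. Thus $\sqrt\kappa=\cosh(\frac\pi2\cot\theta_\kappa)$.

### Step 2: Attained eigenvalues on unbranched feeders

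Suppose no pivot ever vanishes, in either class of feeders. Let $\mathcal S$ be the closure of the set of states. It is invariant under $J$ and under node moves. It is invariant under positive scaling, since slopes and impedances can be scaled inversely. Letting $b_k\to\infty$ in (8) shows that it is invariant under $y\mapsto\bar y_ky$ for $k=1,2$.

No state has $y_2$ in the open sector
$$
O=\{-s-s'e^{\mathrm i\theta}:s,s'>0\}.
$$
Otherwise a node move would make $y_2$ negative, and a suitable line would have zero pivot. Since $O$ is open, the same holds on $\mathcal S$.

Let $\mathcal W=\{w:(1,w)\in\mathcal S\}$. This closed set contains $y_2/y_1$ for every $y\in\mathcal S$ with $y_1\ne0$. It contains $[\mu,1/\mu]$ and misses $O$. It is invariant under $w\mapsto1/w$ for $w\ne0$, and under the maps
$$
\Phi_s(w)=\mu+\frac{w-\mu}{1+se^{\mathrm i\theta}},\qquad
\Psi_t(w)=\mu+(w-\mu)e^{-\omega t}\qquad(s,t\ge0).
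$$
Indeed, $\Phi_s$ comes from adding $se^{\mathrm i\theta}(1,\mu)$, and $\Psi_t$ is the limit of the $n$-th iterate of $\Phi_{t/(n\sin\theta)}$.

The spirals $\Psi_t(w)$ turn clockwise about $\mu$. A spiral that crosses the negative axis lies in $O$ just before crossing. Every sufficiently large $w$ produces such a crossing within one turn. Hence $\mathcal W$ is compact.

Let $A\ge1/\mu$ be its largest real point. Put $\beta=e^{-\pi c}$ and $B=\Psi_\pi(A)=\mu-\beta(A-\mu)$. By the preceding paragraph, $B\ge0$. Also $B\ne0$, since otherwise the points $1/\Psi_t(A)$ would be unbounded as $t\uparrow\pi$. So $1/B\le A$, which means
$$
\mu\ge\frac{\beta A+1/A}{1+\beta}.
$$
If $\beta\ge1$, the right side is at least $1$, which is impossible. Thus $c>0$ and $\mu\ge2\sqrt\beta/(1+\beta)=1/\cosh(\pi c/2)$. This says $\theta\le\theta_\kappa$, and it proves the inclusion in (b).

For the last claim of (c), let $\theta=C\mu$ with $\mu$ small, and again suppose no pivot vanishes. Take $w\in\mathcal W$ with $|w|=1$ and move in two legs.

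1. Follow $\Psi_t(w)=we^{-\omega t}(1+O(\mu))$ until $t=2\tan\theta$. This reaches a point $w'$ with $|w'|<1$.
2. Follow $1/\Phi_s(1/w')$, which tends to $1/\mu$, until its modulus first equals $1$. On this leg it equals $w'(1+se^{\mathrm i\theta})(1+O(\mu))$.

The implied constants are absolute. The continuous argument changes by at most $-2\tan\theta+\theta+O(\mu)$, which is below $-\theta/2$ for large fixed $C$. Repeating from $w=1$ gives a path in $\mathcal W\setminus\{0\}$ that winds around $0$. It must meet $O$, a contradiction.

### Step 3: Trees

Suppose no pivot vanishes on any tree. Then Step 2 applies, and $\mathcal S$ is also a convex cone.

Choose $w_0\in\mathcal W$ with least imaginary part. Since $\Psi_{\pi/2}(1/\mu)\in\mathcal W$, we have $\operatorname{Im}w_0<0$. Let $\mathcal Z$ be the closure of $\{y_2-w_0y_1:y\in\mathcal S\}$. It contains $\mu-w_0\ne0$.

For $y\in\mathcal S$, put $\zeta=y_2-w_0y_1$ and $y^\varepsilon=(1,w_0)+\varepsilon y\in\mathcal S$. The ratio $y^\varepsilon_2/y^\varepsilon_1$ equals $w_0+\varepsilon\zeta+O(\varepsilon^2)$, so $\operatorname{Im}\zeta\ge0$. The element $\varepsilon^{-1}\overline{y_2^\varepsilon}\,y^\varepsilon$ of $\mathcal S$ shows that $\overline{y_2^\varepsilon}\,\zeta\in\mathcal Z$. Letting $\varepsilon\downarrow0$ gives $\bar w_0\zeta\in\mathcal Z$.

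Thus $\mathcal Z$ lies in the closed upper half-plane and is invariant under multiplication by the nonreal number $\bar w_0$. But repeated multiplication takes any nonzero point into the open lower half-plane. This contradiction proves (a).

### Step 4: The bound in (c)

Let $0<\theta\le\arcsin\mu$, and define
$$
E(y)=2\operatorname{Re}(y_1\bar y_2)-\mu(|y_1|^2+|y_2|^2).
$$
Let $\Sigma$ be the closed convex sector with arguments in $[\theta-\frac\pi2,\frac\pi2]$. We show that every state of an unbranched feeder has $E(y)\ge0$ and $y_1,y_2\in\Sigma$.

If $a$ has argument in $[0,\theta]$, then
$$
E\big(y+a(1,\mu)\big)=E(y)+(1-\mu^2)\big(2\operatorname{Re}(\bar ay_2)+\mu|a|^2\big)\ge E(y).
$$
The same holds for $a(\mu,1)$ by symmetry. So node moves preserve both properties.

Line moves preserve the sign of $E$. For $y\ne0$, the inequality $E(y)\ge0$ gives $|\arg(y_1\bar y_2)|\le\arccos\mu\le\frac\pi2-\theta$. Hence every term of (8) has its components in $\Sigma$. This completes the induction, and all pivots have real part at least one.

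### Step 5: Equality in (b)

Let $1<\kappa\le16$. It suffices to exclude $\theta=\theta_\kappa$. To see this, suppose an eigenvalue has $|\arg\lambda|>\Theta_\kappa$. Delete the nodes with $k_i=0$ and merge lines in series. This preserves the nonzero eigenvalues and the range of ratios. Taking differences of successive rows makes $M$ triangular with diagonal $z_i^\top k_i>0$, so $M$ is nonsingular. Now move each $x_i$ continuously to $r_i$. The eigenvalues avoid zero and end up positive, so at some stage one has $|\arg\lambda|=\Theta_\kappa$.

Fix $\theta=\theta_\kappa$ and now put $A=e^{\pi c/2}$. Then $\mu=2/(A+A^{-1})$ and $A-\mu=\mu(A^2-1)/2$. The arc
$$
w(t)=\mu+(A-\mu)e^{-\omega t},\qquad 0\le t\le\pi,
$$
runs from $A$ to $1/A$ below the real axis. Define
$$
W^-=\{\mu+s(w(t)-\mu):0\le s<1,\ 0\le t\le\pi\},\qquad W=W^-\cup(1/W^-).
$$

*The set $W$ lies in the open right half-plane.* The minimum of $\operatorname{Re}w(t)$ occurs at $t=\frac\pi2+\theta$. It equals $\mu(1-G)$, where $G=\sinh(\pi c/2)\,e^{-c\theta}\sin\theta$. We have
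$$
\frac{d\ln G}{dc}=\frac\pi2\coth\frac{\pi c}2-\theta>0.
$$
At $\kappa=16$, $c=1.31362\ldots$ and $\theta=0.65066\ldots$, so $G=\sqrt{15}/3.8809\ldots<1$. This is the only use of $\kappa\le16$.

The two halves of $W$ meet the real axis in $(1/A,A)$. Thus $W$ is open, contains $[\mu,1/\mu]$, and is bounded by the arc and its reciprocal.

*Supporting functionals.* Define
$$
L_t(y)=\frac{w(t)y_1-y_2}{w(t)-\mu}.
$$
Since $(w(t)-\mu)(w(\pi-t)-\mu)=\mu^2-1$, we have $L_t(1,\mu)=1$ and $L_t(\mu,1)=w(\pi-t)$. Let $\mathcal Q$ be the closed quadrant, including $0$, with arguments in $[\theta-\frac\pi2,\theta]$. Then
$$
L_t(g)\in\mathcal Q\setminus\{0\}\quad\text{for all nonzero } g\in e^{\mathrm i\theta}\mathcal C.\tag{9}
$$
Put $\ell(a)=-\operatorname{Im}(a/\omega)$. Thus $\ell(a)>0$ means $\theta-\pi<\arg a<\theta$. We claim that
$$
\ell(L_t(1,w'))>0\quad\text{and}\quad\ell(L_t(w',1))>0\qquad\text{for all }w'\in W^-.\tag{10}
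$$
Both expressions are affine in $w'$ and positive at $w'=\mu$. So it suffices to prove nonnegativity on the arc. Let
$$
h(s)=\ell(1-e^{\omega s})=\int_0^se^{cu}\sin u\,du .
$$
This function is nonnegative on $[-\pi,\pi]$ and increasing on $[0,\pi]$. For $s,t\in[0,\pi]$, substitution gives $\ell(L_t(1,w(s)))=h(t-s)\ge0$ and
$$
\ell\big(L_t(w(\pi-s),1)\big)=\frac{\mu}{A^2}\Big[\frac{A^2-1}{2}\big(h(s)+h(t)\big)+h(s+t)\Big].
$$
The bracket is nonnegative if $s+t\le\pi$. Otherwise write $s+t=\pi+\tau$, so that $0\le\tau\le\min(s,t)$. Then $h(s+t)=h(\pi)-A^2h(\tau)$, and the bracket is at least $h(\pi)-h(\tau)\ge0$. This proves (10).

Call $y$ *balanced* if $y_2/y_1\in W$ and $b^\top y$ is positive real for some $b\ge0$. Such a vector equals $ay^0$, where $a\in\mathbb C$ and $y^0$ is $(1,w')$ or $(w',1)$ with $w'\in W^-$. Since $\arg b^\top y^0\in(-\frac\pi2,0]$, we have $\arg a\in[0,\frac\pi2)$. By (10), $L_t(y)$ is nonzero with argument in $(\theta-\pi,\theta+\frac\pi2)$. As $Jy$ is also balanced, every balanced vector satisfies
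$$
L_t(y)\notin-\mathcal Q\quad\text{and}\quad L_t(Jy)\notin-\mathcal Q\qquad\text{for all }t\in[0,\pi].\tag{11}
$$

*The invariant.* We show that every nonzero state has three properties:

- (i) $y_1\ne0$ and $y_2/y_1\in W$;
- (ii) for some $b\ge0$, $b^\top y$ is nonzero with argument in $[0,\theta]$;
- (iii) $y$ satisfies (11).

The first nonzero state lies in $e^{\mathrm i\theta}\mathcal C$ and has all three, by (9).

Consider a node move along $y+sg$, $0\le s\le1$. Property (ii) persists with the same $b$. Property (iii) persists by (9), because $\mathcal Q$ is a convex cone. In particular, $L_t$ and $L_t\circ J$ never vanish along the move. So the vector stays nonzero, its ratio never meets $\partial W$, and (i) persists.

Consider a line move. Let $\phi_-\le\phi_+$ be the arguments of the two components. By (i) and (ii), they can be chosen with
$$
\phi_-\le\theta,\qquad \phi_+\ge0,\qquad \phi_+-\phi_-<\pi/2 .
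$$
Both lie in $(-\pi,\pi)$. Hence the pivot is nonzero, and its argument $\psi$ lies in $[\min(0,\phi_-),\phi_+]$. The new state is a positive multiple of $e^{-\mathrm i\psi}y$, so (i) persists.

If $\psi\ge\phi_-$, the new state is balanced, which gives (ii) and (iii). Otherwise $0\le\psi<\phi_-\le\theta$. One new component then has argument $\phi_--\psi\in[0,\theta]$, which gives (ii). Both $y$ and the balanced vector $e^{-\mathrm i\phi_-}y$ satisfy (11). A circular arc about $0$ of angle less than $\pi/2$, with both ends outside $-\mathcal Q$, cannot meet that quadrant. This gives (iii).

No pivot vanishes, and the proof is complete. ∎

## Appendix B: Proof of Theorem 3

Use the moves of Appendix A with $|\lambda|=1$. Up to conjugation, $\operatorname{Re}\lambda\le0$ corresponds to $0<\theta\le\pi/2$. Note that $\delta=(1-\mu)/(1+\mu)$. Put
$$
S=\frac{y_1+y_2}2,\qquad T=\frac{y_2-y_1}2,\qquad \chi=\frac TS,\qquad \phi=\arg S .
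$$
A node move adds $e^{\mathrm i\theta}g\,(1,\nu)$ to $(S,T)$, where now $g\ge0$ is a scalar and $|\nu|\le\delta$. A line has $b^\top y=l(S+\nu'T)$ with $l>0$ and $|\nu'|\le1$. In these terms,
$$
(1-\delta)\,l_ig_j\le z_i^\top k_j\le(1+\delta)\,l_ig_j.\tag{12}
$$
A node move turns $\phi$ toward $\theta$. A line move fixes $\chi$ and turns $\phi$ toward $-\psi$, where $\psi=\arg(1+\nu'\chi)$. For $|\chi|<1$ we have $|\psi|\le\arcsin|\chi|$.

*Proof of (a).* Suppose $|\chi|\le\Omega<1$ and $\phi\in[-\arcsin\Omega,\pi/2]$. Since $|\phi+\psi|<\pi$, a line move has nonzero pivot and preserves these bounds.

A node move preserves the range of $\phi$. Since $\cos(\theta-\phi)\ge-\Omega$, the Cauchy–Schwarz inequality gives
$$
|\chi_{\rm new}|^2\le\sup_{s\ge0}\frac{(\Omega+\delta s)^2}{1-2\Omega s+s^2}
\le\frac{\Omega^2+2\delta\Omega^2+\delta^2}{1-\Omega^2}=:\Omega_{\rm new}^2 .
$$
Direct calculation shows that
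$$
\frac{1+\delta}{\Omega_{\rm new}^2+\delta}=\frac{1+\delta}{\Omega^2+\delta}-1 .
$$
The first nonzero node move gives $\Omega=\delta$, for which this quantity is $1/\delta$. After $n<1/\delta$ nonzero node moves it still exceeds $1$, so $\Omega<1$. No pivot vanishes.

*Proof of (b).* Suppose a pivot vanishes. Let $a=\sqrt\delta$ be small. By Theorem 2(c), $\theta>\arcsin\mu>\pi/3$.

Perform each move continuously. Use the time element $dg/|S|$ for nodes and $|S(1+\nu'\chi)|\,dl$ for lines. Then
$$
\begin{aligned}
\text{node:}&\quad(\ln S)'=e^{\mathrm i(\theta-\phi)},&\chi'&=e^{\mathrm i(\theta-\phi)}(\nu-\chi),\\
\text{line:}&\quad(\ln S)'=-e^{\mathrm i(\phi+\psi)},&\chi'&=0 .
\end{aligned}
$$
Initially $|\chi|\le\delta$ and $\phi=\theta$. As long as $|\chi|\le2a$, we have $|\psi|\le3a$ and $\phi\in[-3a,\theta]$, and no pivot vanishes. So $|\chi|$ must reach $2a$. Let $\tau_1$ be the first such time, and let $\tau_0$ be the last earlier time with $|\chi|=a$.

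Put $U=|S|e^{\phi}$. Up to time $\tau_1$, $(\ln U)'$ lies in $[\frac12,2]$ on node moves and in $[-2,-\frac12]$ on line moves. We show that
$$
V=\ln|\chi|+(4a-\phi)_+^2+200\,\delta\ln U
$$
is non-increasing on $[\tau_0,\tau_1]$. On a line move,
$$
V'\le2(4a-\phi)_+\sin(\phi+\psi)-100\delta\le98\delta-100\delta<0 .
$$
On a node move, use $\cos(\theta-\phi)\ge\sin\phi$, $\delta/|\chi|\le a$ and $400\delta\le a/2$ to obtain
$$
V'\le\tfrac32a-\sin\phi-2(4a-\phi)_+\sin(\theta-\phi).
$$
This is negative if $\phi\ge4a$. If $\phi<4a$, then $\sin(\theta-\phi)\ge\frac12$, so $V'\le-\frac52a+\phi-\sin\phi<0$.

It follows that
$$
200\,\delta\,\ln\frac{U(\tau_0)}{U(\tau_1)}\ge\ln2-49\delta.\tag{13}
$$
For an absolute constant $C$, node moves satisfy $0\le dU\le C\,dg$, and line moves satisfy $0\le d(1/U)\le C\,dl$. The time $\tau_0$ belongs to the move at some node $i$. Therefore
$$
U(\tau_0)\le C\sum_{j\ge i}g_j,\qquad \frac1{U(\tau_1)}-\frac1{U(\tau_0)}\le C\sum_{j\le i}l_j .
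$$
By (12), each row sum of the principal submatrix of $M$ on $\{i,\dots,N\}$ is at least $(1-\delta)(\sum_{j\le i}l_j)(\sum_{j\ge i}g_j)$. Since $M$ is nonnegative,
$$
\varrho(M)\ge\frac{1-\delta}{C^2}\Big(\frac{U(\tau_0)}{U(\tau_1)}-1\Big).
$$
With (13), this gives $\varrho(M)\ge e^{c_1/\delta}$ for small $\delta$.

*Proof of (c).* Take $n=\lceil C_0\delta^{-1/2}\rceil$, $\varepsilon=\pi/n$ and $\theta=\frac\pi2-\varepsilon$. From a state with $\arg y_1=\varepsilon$, define a *step* to consist of two moves.

1. Add a multiple of $e^{\mathrm i\theta}(1,\mu)$ until $\arg y_1=2\varepsilon$. This multiplies $|y_1|$ by $\cos2\varepsilon/\cos3\varepsilon$ and fixes $y_2-\mu y_1$.
2. Use a line with $b_2=0$ to restore $\arg y_1=\varepsilon$. This divides $|y_1|$ by $2\cos\varepsilon$ and fixes $w=y_2/y_1$.

Thus $n$ steps multiply $w-\mu$ by $-\beta$, where $\beta=(\cos3\varepsilon/\cos2\varepsilon)^n=1-O(1/n)$.

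Suppose $w\ge\mu$ is real and $B=\mu-\beta(w-\mu)>0$. Perform $n$ steps, then apply $J$ to the whole construction so far. The new state has $\arg y_1=\varepsilon$ and ratio $F(w)=1/B$. The map $F$ is an increasing bijection from $[\mu,\mu+\mu/\beta)$ onto $[1/\mu,\infty)$.

Put $\tilde\mu=\mu(1+\beta)/(2\sqrt\beta)=\mu(1+O(n^{-2}))$. For large fixed $C_0$ we have $1-\tilde\mu^2\ge\delta$. Since $B\le1$,
$$
F(w)-w=\frac{(\sqrt\beta w-\tilde\mu)^2+1-\tilde\mu^2}{B}\ge(\sqrt\beta w-\tilde\mu)^2+\delta .
$$
Hence an orbit in $[\mu,4]$ has $O(\delta^{-1/2})$ points with $|\sqrt\beta w-\tilde\mu|\le\sqrt\delta$. It has $O(1+2^{-j}\delta^{-1/2})$ points where this distance lies between $2^j\sqrt\delta$ and $2^{j+1}\sqrt\delta$. Summing over $j$, the backward orbit of $4$ enters $[\mu,1/\mu]$ after $O(\delta^{-1/2})$ iterations, say at $w_0$.

Start from $e^{\mathrm i\theta}(1,w_0)$, use one line to make $\arg y_1=\varepsilon$, and follow this orbit forward to $w=4$. Then perform $2n$ further steps. During them, $w-\mu$ makes a full turn with modulus at least $3\beta^2>2$, while $\arg y_1\in[\varepsilon,2\varepsilon]$. At some moment, therefore, $y_2$ is negative real and $|y_2|\ge|y_1|$. Stop there and append the line $b=(0,1/|y_2|)$. Its pivot is zero.

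This feeder has $O(n\delta^{-1/2})=O(1/\delta)$ nodes. After the first line, $|y_1|$ is of order $\varepsilon$, and each later move or swap changes it by a bounded factor. So all $g_j$ and $l_j$ are at most $e^{O(1/\delta)}$. By (12), so is $\varrho(M)$. The eigenvalue $e^{\mathrm i(\pi-\theta)}$ has real part $-\sin\varepsilon$, which proves (c). ∎

## Appendix C: Proof of Theorem 4

Write $H=\cosh(\frac14\ln\kappa)$, $P_i=\sum_{j\in\mathcal D_i}p_j$ and $Q_i=\sum_{j\in\mathcal D_i}q_j$. By the definitions of $\Gamma_p$, $\Gamma_q$ and $\bar\rho$,
$$
\sum_ir_iP_i^2\le\Gamma_p\,\boldsymbol p^\top K_p^{-1}\boldsymbol p,\qquad
\sum_ix_iQ_i^2\le\Gamma_q\,\boldsymbol q^\top K_q^{-1}\boldsymbol q,\tag{14}
$$
$$
x_i+\bar\rho r_i\le2H\sqrt{\bar\rho\,r_ix_i}.\tag{15}
$$

*Proof of (a).* Put $a_i=\sqrt{r_i}\,P_i$ and $b_i=\sqrt{\bar\rho x_i}\,Q_i$. Using (15), (7) and (14) in turn,
$$
\begin{aligned}
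\langle\boldsymbol s,K\mathcal A\boldsymbol s\rangle_*
&=\sum_i(P_i+\bar\rho Q_i)(r_iP_i+x_iQ_i)
\ge\sum_i\big(a_i^2+b_i^2-2H|a_ib_i|\big)\\
&\ge-\eta\sum_i\Big(\frac{a_i^2}{\Gamma_p}+\frac{b_i^2}{\Gamma_q}\Big)\ge-\eta\|\boldsymbol s\|_*^2 .
\end{aligned}
$$
The cost is separable and the norm is diagonal. Hence $\nabla f^t+K\mathcal A$ is $\sigma$-strongly monotone and $L$-Lipschitz in this norm, and projection onto a box is nonexpansive. This gives the contraction factor $\vartheta$.

Comparing (2) with the equilibrium equation for $\boldsymbol s^{*,t}$ yields
$$
\|\boldsymbol s^t-\boldsymbol s^{*,t}\|_*\le\vartheta\big(\|\boldsymbol s^{t-1}-\boldsymbol s^{*,t-1}\|_*+\gamma\big)+\alpha\epsilon .
$$
Iterating this inequality, as in [1], gives the tracking bound.

*Proof of (b).* The voltage difference of two trajectories evolves by $\boldsymbol e\mapsto\boldsymbol e-\alpha(I+M_t)\boldsymbol e$. Here $M_t=RD_p+XD_q$, with diagonal secant slopes $0\le D_p\le K_p$ and $0\le D_q\le K_q$.

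Put $\boldsymbol p=D_p\boldsymbol e$, $\boldsymbol q=D_q\boldsymbol e$, $e_0=0$ and $\Delta_i=e_i-e_{i^-}$. By (14),
$$
\sum_i\Delta_iP_i=\boldsymbol e^\top D_p\boldsymbol e\ge\sum_i\frac{r_iP_i^2}{\Gamma_p},\qquad
\bar\rho\sum_i\Delta_iQ_i\ge\bar\rho\sum_i\frac{x_iQ_i^2}{\Gamma_q}.\tag{16}
$$
Let $\tilde x_i=x_i/\bar\rho$, and use the norm
$$
\|\boldsymbol e\|_\circ^2=\sum_i\frac{\Delta_i^2}{w_i},\qquad
w_i=\Big(\frac{\Gamma_pr_i+\Gamma_q\tilde x_i}{\Gamma_p/r_i+\Gamma_q/\tilde x_i}\Big)^{1/2}.
$$
We have $\langle\boldsymbol e,M_t\boldsymbol e\rangle_\circ=\sum_i\Delta_i(r_iP_i+x_iQ_i)/w_i$. Subtract the two nonnegative differences in (16), and minimize each term over $P_i$ and $Q_i$. This gives
$$
\langle\boldsymbol e,M_t\boldsymbol e\rangle_\circ\ge-\sum_i\frac{\Delta_i^2}{w_i}\Big[\Gamma_p\frac{(r_i-w_i)^2}{4r_iw_i}+\Gamma_q\frac{(\tilde x_i-w_i)^2}{4\tilde x_iw_i}\Big].
$$
With the chosen $w_i$, the bracket equals
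$$
\frac12\Big[\sqrt{\Gamma_p^2+\Gamma_q^2+\Gamma_p\Gamma_q\big(r_i/\tilde x_i+\tilde x_i/r_i\big)}-\Gamma_p-\Gamma_q\Big].
$$
By (15), $r_i/\tilde x_i+\tilde x_i/r_i\le4H^2-2$. So the bracket is at most $\eta$, by (7).

Therefore $\langle\boldsymbol e,(I+M_t)\boldsymbol e\rangle_\circ\ge\sigma\|\boldsymbol e\|_\circ^2$. The matrices $M_t$ are uniformly bounded, so $\boldsymbol e$ contracts uniformly for small $\alpha$. By (3), the difference of the injections is the output of a stable first-order filter with exponentially decaying input. It decays exponentially as well. ∎

## References

[1] H. Liang, Y. Huang, and C. Zhao, "A data-driven real-time optimal power flow algorithm using local feedback," arXiv:2502.15306.

[2] X. Zhou, M. Farivar, Z. Liu, L. Chen, and S. Low, "Reverse and forward engineering of local voltage control in distribution networks," arXiv:1801.02015.

[3] Z. Yuan, G. Cavraro, M. K. Singh, and J. Cortés, "Learning provably stable local Volt/Var controllers for efficient network operation," arXiv:2209.12956.

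[4] K. Baker, A. Bernstein, E. Dall'Anese, and C. Zhao, "Network-cognizant voltage droop control for distribution grids," arXiv:1702.02969.

[5] S. S. Saha, D. Arnold, A. Scaglione, E. Schweitzer, C. Roberts, S. Peisert, and N. G. Johnson, "Lyapunov stability of smart inverters using linearized DistFlow approximation," arXiv:2011.09620.

[6] Z. Yuan, G. Cavraro, A. S. Zamzam, and J. Cortés, "Unsupervised learning for equitable DER control," arXiv:2403.11068, Theorem IV.1.

[7] J. Niehues, R. Delabays, A. Büttner, and F. Hellmann, "Small-signal stability of power systems with voltage droop," *IEEE Trans. Power Syst.*, vol. 41, no. 2, 2026.

[8] H. H. Rugh, "Cones and gauges in complex spaces: Spectral gaps and complex Perron–Frobenius theory," *Ann. of Math.*, vol. 171, 2010.

[9] U. Boscain, "Stability of planar switched systems: The linear single input case," *SIAM J. Control Optim.*, vol. 41, 2002.
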